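# Multistage stochastic lot-sizing under Wagner–Whitin costs: the size of exact formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study single-item uncapacitated lot-sizing with backlogging on a scenario tree with $N$ nodes, $T$ periods and $W$ scenarios. For two-stage trees, deterministic demands and Wagner–Whitin costs (which here include nonincreasing expected setup costs), Zhou and Guan proposed an extended formulation of size $\Theta(NT)$. Under the same cost condition, we obtain an exact formulation of size $WT^{1+o(1)}$ for every multistage tree and all nonnegative real deterministic demands. For random demands, the bound holds with $T$ replaced by the number of cumulative demand levels. For positive deterministic demands, we prove that every exact formulation needs $W(T-2)$ inequalities, and that the optimal size becomes $\Theta(NT)$ if all nonnegative costs are admitted and $T\ge4$. We also show that the earlier two-stage formulation can underestimate the optimal cost.

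**Keywords** Lot-sizing · Stochastic programming · Extended formulation · Nonnegative rank

## 1 Introduction

In the uncapacitated lot-sizing problem of Wagner and Whitin (1958), a producer decides when to set up and how much to make over $T$ periods. When costs or demands are revealed gradually, the periods are replaced by the $N$ nodes of a tree with $W$ scenarios. We ask how large a linear program must be to solve this problem. A *formulation* is a polyhedron, independent of the costs, with an affine map to the original variables. Its *size* is its number of inequalities. It is *exact* for a class of costs if it gives the true optimal value for every cost in the class.

For the deterministic problem, Barany et al. (1984) described the convex hull without backlogging. Eppen and Martin (1987) and Pochet and Wolsey (1988) gave shortest path formulations. For Wagner–Whitin costs with backlogging, Pochet and Wolsey (1994) found a formulation with $O(T)$ variables and $O(T^2)$ constraints.

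For the stochastic problem, Guan et al. (2006) and Di Summa and Wolsey (2008) derived valid inequalities, and Guan and Miller (2008) and Guan (2011) gave polynomial dynamic programs. Zhou and Guan (2010, 2013) treated two-stage trees with deterministic demands and Wagner–Whitin costs, first without and then with backlogging. Their 2013 formulation has size $\Theta(NT)$, which is $\Theta(WT^2)$ if branching occurs in the first half of the horizon. They left the multistage case for future work. Zhao and Guan (2014) later gave integral extended formulations for the general stochastic problem, with and without backlogging.

We determine the optimal size on every tree with positive deterministic demands, up to a factor $T^{o(1)}$. Wagner–Whitin costs are meant in the sense of Zhou and Guan (2013); see Definition 1. The number $K$ of demand levels is defined in Sect. 2. One can take $K=T$ for deterministic demands and $K\le N$ in general. Logarithms are binary and implied constants are absolute.

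**Theorem 1** *For every scenario tree and all nonnegative real demands with $K\ge2$ levels, there is a formulation that is exact for Wagner–Whitin costs and has at most*
$$WK\,2^{O((\log K)^{2/3})}$$
*variables and inequalities. Every vertex of its projection to the original variables is a feasible production plan.*

**Theorem 2** *Consider any scenario tree with $T\ge4$ and any positive deterministic demands.*

*(a) Every formulation that is exact for Wagner–Whitin costs has size at least $W(T-2)$.*

*(b) The smallest formulation that is exact for all nonnegative costs has size $\Theta(NT)$.*

Theorem 1 removes the restrictions to two stages and to deterministic demands. In the two-stage setting above, it lowers the size from $\Theta(WT^2)$ to $WT^{1+o(1)}$. By Theorem 2(b), no formulation for general costs can achieve this saving. Our bounds count variables and inequalities with real coefficients. The formulation is dense, and we make no claim about solution times.

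Section 2 develops an exact formulation of size $O(NK)$, and Sect. 3 compresses it. Section 4 proves Theorem 2, and Sect. 5 concludes. The main technical step, a bound on a nonnegative rank, is proved in the Appendix.

## 2 Mathematical formulation

The root is node 1, its parent is a dummy node 0, and all $W$ leaves lie in period $T$. We write $[\cdot]$ for the indicator of a statement and $y^+=\max\{y,0\}$.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $\mathcal V(i)$ | all nodes; the subtree rooted at $i$ |
| $a(i)$, $\mathcal C(i)$, $t(i)$ | parent, children and period of $i$ |
| $\mathcal P(i)$ | the path from the root to $i$, both included |
| $d_i\ge0$ | demand, called deterministic if it depends only on $t(i)$ |
| $x_i,z_i,s_i,\ell_i$ | production, setup, inventory and backlog |
| $\alpha_i,\beta_i,h'_i,b'_i$ | their costs, weighted by the probability of $i$ |

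With $s_0=\ell_0=0$, the problem is
$$
\begin{aligned}
\min\ &\sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iz_i+h'_is_i+b'_i\ell_i)\\
\text{s.t. }&x_i+s_{a(i)}+\ell_i=d_i+s_i+\ell_{a(i)},\qquad x_i=0\text{ if }z_i=0,\\
&x_i,s_i,\ell_i\ge0,\quad z_i\in\{0,1\},\qquad i\in\mathcal V .
\end{aligned}
$$
A feasible solution is a *plan*. As in Zhou and Guan (2013), backlog may remain at a leaf at its stated cost. We regard $x$ as an affine function of $(s,\ell)$. Up to a constant, the objective is then $\sum_i(h_is_i+b_i\ell_i+\beta_iz_i)$, where
$$h_i=h_i'+\alpha_i-\sum_{j\in\mathcal C(i)}\alpha_j,\qquad b_i=b_i'-\alpha_i+\sum_{j\in\mathcal C(i)}\alpha_j .$$

**Definition 1** The costs are *nonnegative* if $\alpha,\beta,h',b'\ge0$. They are *Wagner–Whitin* if $h_i\ge0$, $b_i\ge0$ and $\beta_i\ge\sum_{j\in\mathcal C(i)}\beta_j$ for all $i$.

Wagner–Whitin costs have $\beta\ge0$, so they are equivalent to nonnegative costs with $\alpha=0$. On a tree, the constraints $x\ge0$ remain essential under these costs.

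**Example 1** Take the two scenarios $1,2,4$ and $1,3,5$ with unit demands and $\alpha=0$. Let $\beta_1=\beta_2=\beta_4=2$, $\beta_3=\beta_5=0$, $h_3=1$, all other $h_i=0$, and all $b_i=3$.

Every plan costs at least 3. If $z_1=0$, then $\ell_1\ge1$. If $z_1=1$ and $z_2+z_4\ge1$, the setups cost at least 4. Otherwise $\ell_4+s_3\ge(3-x_1)+(x_1-2)=1$, and the root setup costs 2.

However, constraints (4), (5) and (10)–(17) of Zhou and Guan (2013) admit the point with $z_1=z_3=z_5=1$, their indicators $f_2=f_4=1$, inventories $s_1=2$ and $s_2=1$, and no other inventory or backlog. It costs 2 and has $x_3=-1$. This does not contradict their total unimodularity statement, but it shows that their linear program is in general a relaxation. We therefore start from a different formulation.

Choose *levels* $0=D_0\le D_1\le\dots\le D_K$ and indices $r(i)\in\{1,\dots,K\}$, strictly increasing along every path, with $D_{r(i)}=\sum_{j\in\mathcal P(i)}d_j$. For deterministic demands take $r(i)=t(i)$. In general, sorting the nodes by cumulative demand, with ties broken by period, gives $K=N$. Put $\delta_t=D_t-D_{t-1}$.

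A *level plan* consists of a binary $z$ and indices $\tau_i\in\{0,\dots,K\}$ with $\tau_0=0$ and $\tau_i\ge\tau_{a(i)}$, where equality holds if $z_i=0$. Its cumulative production at $i$ is $D_{\tau_i}$, and
$$s_i=\sum_{t>r(i)}\delta_t[\tau_i\ge t],\qquad \ell_i=\sum_{t\le r(i)}\delta_t[\tau_i<t].\tag{1}$$
It is *regular* if $z_i=1$ implies $\tau_{a(i)}<r(i)\le\tau_i$. The first part of the next statement is a form of the production path property (Guan and Miller 2008; Guan 2011).

**Proposition 1** *For nonnegative costs, some level plan is optimal. For Wagner–Whitin costs, some regular plan is optimal.*

*Proof* Take a plan with cumulative productions $X_i$. Draw $\theta$ uniformly from $(0,1)$, keep $z$, and set $\tau_i=|\{t:D_{t-1}+\theta\delta_t<X_i\}|$. This is a level plan with $\mathbb E D_{\tau_i}=\min\{X_i,D_K\}$, so no production increases in expectation. By (1), its expected inventory and backlog are
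$$(\min\{X_i,D_K\}-D_{r(i)})^+\le s_i,\qquad (D_{r(i)}-X_i)^+\le\ell_i.$$
There are finitely many level plans, so one of them is optimal.

For Wagner–Whitin costs, visit the nodes of an optimal level plan in order of period. Suppose that $z_i=1$ and regularity fails at $i$.

Case 1: $\tau_{a(i)}\ge r(i)$. Set $z_i=0$ and $\tau_i=\tau_{a(i)}$, and set $z_j=1$ for all $j\in\mathcal C(i)$. Neither the setup cost nor $s_i$ increases, and $\ell_i$ stays zero.

Case 2: $\tau_i<r(i)$. Replace $\tau_j$ by $\max\{\tau_j,r(i)\}$ for all $j\in\mathcal V(i)$. No backlog increases, and no inventory is created because $r(j)\ge r(i)$.

Each step gives an optimal level plan that is regular at $i$ and unchanged outside $\mathcal V(i)$. □

Partition the tree into *segments*, the maximal paths in which every node but the last has exactly one child. There are at most $2W-1$ segments, each with at most $K$ nodes. Let $\sigma^-$ be the segment preceding $\sigma$.

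For each segment $\sigma$, introduce vectors $\mu^\sigma,u^\sigma,v^\sigma\ge0$ indexed by $0,\dots,K$. They record the level at the end of $\sigma$, the levels reached by its setups, and the levels left by its setups. For the root segment, $\mu^{\sigma^-}$ is the unit vector at 0. Suppressing $\sigma$, write
$$U_t=\sum_{\tau<t}u_\tau,\qquad V_t=\sum_{\tau<t}v_\tau,\qquad Z_t=\sum_{i\in\sigma:\,r(i)\le t}z_i .$$
For every segment $\sigma$ and every $i\in\sigma$, impose $z_i\ge0$ and
$$\mu^{\sigma^-}+u=\mu^\sigma+v,\qquad \sum_\tau u_\tau=\sum_\tau v_\tau=Z_K,\tag{2}$$
$$U_t\le Z_{t-1},\qquad V_t\ge Z_t\qquad(1\le t\le K),\tag{3}$$
$$s_i\ge\sum_{t>r(i)}\delta_t\Big(\sum_{\tau\ge t}\mu^{\sigma^-}_\tau+(Z_{r(i)}-U_t)^+\Big),\tag{4}$$
$$\ell_i\ge\sum_{t\le r(i)}\delta_t\Big(\sum_{\tau<t}\mu^\sigma_\tau+(V_t-Z_{r(i)})^+\Big).\tag{5}$$
Since $U$ and $V$ are monotone, each of (4) and (5) amounts to at most $K+1$ linear inequalities.

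Let $P$ be the convex hull of the regular plans in $(s,\ell,z)$-space, plus the cone $\{(s,\ell,0):s,\ell\ge0\}$.

**Proposition 2** *The projection of (2)–(5) to $(s,\ell,z)$ is $P$.*

*Proof* Consider a regular plan on a segment, entering at level $\tau^{\rm in}$ and ending at level $\tau^{\rm out}$. A setup $j$ moves the level from below $r(j)$ to at least $r(j)$, and levels never decrease. Counting setups in the segment, we get
$$
\begin{aligned}
{}[\tau_i\ge t]&=[\tau^{\rm in}\ge t]+|\{\text{setups }j:r(j)\le r(i),\ \tau_j\ge t\}|&&(t>r(i)),\\
[\tau_i<t]&=[\tau^{\rm out}<t]+|\{\text{setups }j:r(j)>r(i),\ \tau_{a(j)}<t\}|&&(t\le r(i)).
\end{aligned}\tag{6}
$$

Given a regular plan, let $\mu,u,v$ be the incidence vectors described above. Then (2) and (3) hold. Successive setups leave and reach increasing levels, so the two counts in (6) equal $(Z_{r(i)}-U_t)^+$ and $(V_t-Z_{r(i)})^+$. By (1), constraints (4) and (5) hold with equality. Hence the projection contains $P$.

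Conversely, take a solution of (2)–(5). By (2), each $\mu^\sigma$ is a probability vector. For a fixed segment, partition $[0,Z_K)$ in three ways into consecutive intervals, of lengths $(z_i)$, $(u_\tau)$ and $(v_\tau)$. Build a network on the levels and the nodes of $\sigma$. The flow on arc $i\to\tau$ is the length of the overlap of the intervals of $z_i$ and $u_\tau$. The flow on arc $\tau\to i$ is the length of the overlap of those of $v_\tau$ and $z_i$.

By (3), positive flow on $i\to\tau$ requires $\tau\ge r(i)$, and positive flow on $\tau\to i$ requires $\tau<r(i)$. So the flow is acyclic. By (2), it carries the supplies $\mu^{\sigma^-}$ to the demands $\mu^\sigma$.

Decompose it into paths, allowing paths without arcs. This gives a random regular plan on $\sigma$ with setup probabilities $z_i$, in which $\tau^{\rm in}$ and $\tau^{\rm out}$ have laws $\mu^{\sigma^-}$ and $\mu^\sigma$. The expected counts in (6) are the lengths of
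$$[0,Z_{r(i)})\cap[U_t,Z_K)\qquad\text{and}\qquad[Z_{r(i)},Z_K)\cap[0,V_t).$$
Thus the expected inventory and backlog equal the right sides of (4) and (5).

Finally, sample the segments from the root down, each conditioned on the level at which its predecessor ends. Each segment keeps its law. We obtain a random regular plan with mean $(\bar s,\bar\ell,z)$, where $\bar s\le s$ and $\bar\ell\le\ell$. □

## 3 Reduction to almost linear size per scenario

Apart from (4) and (5), the formulation has size $O(WK)$. We now handle these constraints jointly for all nodes of a segment.

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. For a nondecreasing real sequence $A$ with $n$ terms, define the $n^2\times n^2$ matrix
$$M_A[(k,l),(j,i)]=[k>j]\,(A_i-A_l)^++[k\le j]\,(A_l-A_i)^+ ,$$
where all four indices range over the index set of $A$.

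**Proposition 3** *Every nondecreasing real sequence $A$ with $n\ge2$ terms satisfies $\operatorname{rk}_+M_A\le n\,2^{O((\log n)^{2/3})}$.*

The proof is in the Appendix. We convert the factorization into a formulation by the method of Yannakakis (1991).

**Proposition 4** *For every $\delta\in\mathbb R^K_+$ with $K\ge2$, the cone*
$$\Big\{(\lambda,\eta,B):\ \lambda_1\ge\dots\ge\lambda_K,\ \ \eta_1\ge\dots\ge\eta_K,\ \ B_k\ge\sum_{t=1}^K\delta_t(\lambda_t-\eta_k)^+\ \ (1\le k\le K)\Big\}$$
*is the projection of a polyhedron with $K2^{O((\log K)^{2/3})}$ variables and inequalities.*

*Proof* Let $A_l=\sum_{t\le l}\delta_t$ for $0\le l\le K$, and let $M_A=FG$ be a nonnegative factorization from Proposition 3. Keep the ordering constraints, and impose
$$B_k-\sum_{t\le l}\delta_t(\lambda_t-\eta_k)=e_k+(F\xi)_{(k,l)}\quad(1\le k\le K,\ 0\le l\le K),\qquad e,\xi\ge0.\tag{7}$$
Since $\lambda$ is ordered, the maximum over $l$ of the sum in (7) is $\sum_t\delta_t(\lambda_t-\eta_k)^+$. So every solution projects into the cone.

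Conversely, take a point of the cone and put $e_k=B_k-\sum_t\delta_t(\lambda_t-\eta_k)^+$. Let $i(\theta)=|\{t:\lambda_t>\theta\}|$ and $j(\theta)=|\{k:\eta_k>\theta\}|$. The left side of (7), minus $e_k$, equals
$$\sum_{t>l}\delta_t(\lambda_t-\eta_k)^++\sum_{t\le l}\delta_t(\eta_k-\lambda_t)^+=\int M_A[(k,l),(j(\theta),i(\theta))]\,d\theta,$$
where we integrate over a bounded interval containing all $\lambda_t$ and $\eta_k$. Take $\xi$ to be the integral of column $(j(\theta),i(\theta))$ of $G$. □

*Proof of Theorem 1* Fix a segment. By (3), $U_t\le Z_{r(i)}$ for $t\le r(i)$, and $V_t\ge Z_{r(i)}$ for $t>r(i)$. Extending the sums of positive parts in (4) and (5) to all $t$ therefore adds only linear terms. So these constraints take the form
$$B_i\ge\sum_{t=1}^K\delta_t(Z_{r(i)}-U_t)^+,\qquad B'_i\ge\sum_{t=1}^K\delta_t(V_t-Z_{r(i)})^+\qquad(i\in\sigma),$$
with $B_i$ and $B_i'$ affine in the variables.

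Apply Proposition 4 to the first family with $\lambda_t=-U_t$ and $\eta_i=-Z_{r(i)}$. Apply it to the second with $\lambda_t=V_t$ and $\eta_i=Z_{r(i)}$, reversing the orders of $t$ and $i$. If the segment has fewer than $K$ nodes, repeat one of them.

At most $4W-2$ applications give a formulation of the stated size with projection $P$. The vertices of $P$ are regular plans, and exactness follows from Proposition 1. □

## 4 Lower bounds and general costs

The lower bounds use a fooling set argument (see Fiorini et al. 2013).

**Proposition 5** *Let the demands be positive and deterministic, and let $2\le k<T$. A formulation that is exact for Wagner–Whitin costs has size at least $(k-1)W$. One that is exact for nonnegative costs has size at least $(k-1)|\{j:t(j)>k\}|$.*

*Proof* Let $Q$ be the formulation, and let $\mathcal K$ be the polyhedral cone of admitted cost vectors in $(s,\ell,z)$-space. For Wagner–Whitin costs, let $\mathcal J$ be the set of leaves, and for each node $j\ne1$ put
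$$G_j=\sum_{i\in\mathcal P(j)}z_i-2+2\ell_1/D_1,\qquad H_j=\ell_j .$$
For nonnegative costs, let $\mathcal J=\{j:t(j)>k\}$ and put
$$G_j=z_j-1,\qquad H_j=\ell_j+\sum_{i\in\mathcal P(j)\setminus\{1,j\}}x_i .$$
Fix a node $w(l)$ in each period $l$. For $1\le l<t(j)$ define
$$F_{j,l}=s_{w(l)}+(D_{t(j)}-D_l)G_j+H_j .$$
The linear part of each of these three terms lies in $\mathcal K$.

Every plan satisfies $F_{j,l}\ge0$. This is clear if $G_j\ge0$, so suppose that $G_j<0$. In the first case $z_1=1$, since otherwise $\ell_1\ge D_1$, and there is no other setup on $\mathcal P(j)$. In the second case $x_j=0$. In both cases $G_j\ge-1$, $H_j\ge D_{t(j)}-x_1$ and $s_{w(l)}\ge x_1-D_l$, which gives $F_{j,l}\ge0$. By exactness, the inequality also holds on $Q$.

For $j'\in\mathcal J$ and $1\le l'\le k$, let $y(j',l')$ be the level plan with setups only at 1 and $j'$, where $\tau_1=l'$ and $\tau_{j'}=t(j')$. For $j\in\mathcal J$, this plan has $(G_j,H_j)=(0,0)$ if $j=j'$, and $(G_j,H_j)=(-1,D_{t(j)}-D_{l'})$ otherwise. Hence, for $l\le k$,
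$$F_{j,l}(y(j',l'))=\begin{cases}(D_{l'}-D_l)^+,&j=j',\\(D_l-D_{l'})^+,&j\ne j'.\end{cases}\tag{8}$$

Each plan $y$ lies in the projection of $Q$ plus the dual cone $\mathcal K^*$. Otherwise a separating hyperplane would give a cost in $\mathcal K$ that violates exactness. So some $\hat y\in Q$ costs no more than $y$ for every cost in $\mathcal K$. If $F_{j,l}(y)=0$, then, since $F_{j,l}(\hat y)\ge0$, each of its three terms has the same value at $\hat y$ as at $y$.

For $l<k$, both $F_{j,l+1}$ and $F_{w(l+1),l}$ vanish at $y(j,l+1)$. Thus $G_j$, $H_j$ and $s_{w(l)}$ are unchanged at $\hat y(j,l+1)$, and
$$F_{j,l}(\hat y(j,l+1))=\delta_{l+1}>0.$$
By (8), the minimum of $F_{j,l}$ over $Q$ is zero. By duality, $F_{j,l}$ is on $Q$ a nonnegative combination of the slacks of the inequalities of $Q$. Assign to each $(j,l)\in\mathcal J\times\{1,\dots,k-1\}$ an inequality that has a positive multiplier and positive slack at $\hat y(j,l+1)$.

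If distinct pairs $(j,l)$ and $(j',l')$ received the same inequality, both $F_{j,l}(\hat y(j',l'+1))$ and $F_{j',l'}(\hat y(j,l+1))$ would be positive. Assume $l\le l'$. By (8), the first value is zero if $j\ne j'$, and the second is zero if $j=j'$. So the assigned inequalities are distinct. □

The matching upper bound for nonnegative costs is a routine linearization of the dynamic program over levels (cf. Martin et al. 1990; Zhao and Guan 2014).

**Proposition 6** *There is a formulation of size $O(NK)$ that is exact for nonnegative costs.*

*Proof* Give each node a probability vector $\pi_i$ on the levels, with $\pi_0$ the unit vector at 0, and a vector $\kappa_i$. Impose
$$0\le\kappa_i\le\pi_i,\qquad \kappa_i\le\pi_{a(i)},\qquad \sum_\tau\kappa_{i\tau}=1-z_i,\qquad \sum_{\tau\le t}\pi_{i\tau}\le\sum_{\tau\le t}\pi_{a(i),\tau}\ \text{ for all }t.$$
Define $s_i$ and $\ell_i$ as the expectations of (1) under $\pi_i$. Every level plan gives a solution.

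Conversely, $\pi_{a(i)}-\kappa_i$ and $\pi_i-\kappa_i$ both have mass $z_i$, and the second stochastically dominates the first. Couple them monotonically and label this mass as a setup. Leave the mass $\kappa_i$ in place without a setup. Sampling these couplings from the root down gives a random level plan with mean $(s,\ell,z)$. Proposition 1 now gives exactness. □

*Proof of Theorem 2* For (a), take $k=T-1$ in Proposition 5. For (b), take $k=\lfloor T/2\rfloor$. The number of nodes per period is nondecreasing, so at least $N/2$ nodes lie after period $k$. Proposition 6 gives the upper bound. □

## 5 Conclusion

For positive deterministic demands and $T\ge4$, the optimal size of an exact formulation on any scenario tree is $WT^{1+o(1)}$ under Wagner–Whitin costs and $\Theta(NT)$ under all nonnegative costs. We do not know whether the factor $T^{o(1)}$ is needed, or whether a sparse formulation of similar size exists. If only $h,b,\beta\ge0$ is assumed, our results place the optimal size between $W(T-2)$ and $O(NT)$.

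## Appendix: Proof of Proposition 3

Notation in this appendix is local. The proof lets well-separated diagonal blocks share rank-one terms and absorbs the cross terms in the large entries between the blocks. This idea, together with colouring and rescaling the blocks, comes from work on low-dimensional polytopes by Shitov (2014) and Kwan et al. (2022). To iterate it for arbitrary real data, we store many factorizations in one matrix, using the induced matchings of Ruzsa and Szemerédi (1978). We need one external result.

**Behrend's theorem** (1946) *For every $g\ge2$ there are distinct positive integers $\alpha_1,\dots,\alpha_g\le g2^{O(\sqrt{\log g})}$ such that $\alpha_c+\alpha_{c''}=2\alpha_{c'}$ only if $c=c'=c''$.*

Nonnegative rank is subadditive and is at most the number of distinct rows. It does not increase when rows or columns are deleted, repeated or positively scaled.

The matrix $M_A$ is additive and positively homogeneous in the nondecreasing sequence $A$, and it is unchanged when a constant is added to $A$. Its entries are at most $|A_l-A_i|$ and can be written as
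$$(A_i-A_l)^++[k\le j](A_l-A_i).\tag{9}$$
In particular, $\operatorname{rank}M_A\le3n$.

Fix a power of two $m\ge2$. For $n=mb$, split $\{1,\dots,n\}$ into consecutive *blocks* $B_1,\dots,B_m$ of length $b$. The row and column indices then split into *cells* $B_J\times B_I$. The diagonal submatrix of $M_A$ on such a cell is $M_{A|B_I}$.

A *chain* is a set of cells with the same value of $J+I$. If $(k,l)$ and $(j,i)$ lie in distinct cells of a chain, then $k>j$ exactly when $l<i$, so their entry is $|A_l-A_i|$.

Call a nonnegative matrix *outer* if it arises from $M_A$ as follows. All diagonal cell submatrices are set to zero, and on each pair of distinct cells of a chain, some function of $(l,i)$ is subtracted.

**Claim 1** *An outer matrix has nonnegative rank at most $2m^3n$.*

*Proof* Consider the submatrix with rows $B_J\times B_I$ and columns $B_{J'}\times B_{I'}$. If $J\ne J'$, its entries depend only on $(l,i)$, so it has at most $b$ distinct rows. If $J=J'$ and $I<I'$, its entries are
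$$[k>j](A_i-c)+[k>j](c-A_l),\qquad c=\max_{B_I}A,$$
so its nonnegative rank is at most $2b$. The case $I>I'$ is symmetric. Sum over at most $m^4$ pairs of cells. □

**Claim 2** *If $A$ has $m^e$ terms and all its increments are 0 or 1, then $\operatorname{rk}_+M_A\le2\cdot6^em^{e+3}$.*

*Proof* By deleting and repeating rows and columns, it suffices to bound $f(n)=\operatorname{rk}_+M_{(1,\dots,n)}$. Every diagonal cell submatrix is $X=M_{(1,\dots,b)}$. By (9), the matrix with entries $2b-X$ is
$$(b-(i-l)^+)+b[k>j]+(b-l)[k\le j]+i[k\le j],$$
so its nonnegative rank is at most $4b$.

Group the cells into at most $6m$ chains according to $J+I$ and $I\bmod3$. Entries between distinct cells of such a chain exceed $2b$. On each chain, take the matrix with diagonal blocks $X$ and all other entries $2b$. It is obtained by repeating $X$ in every block and adding $2b-X$ in the off-diagonal blocks, one block row at a time. Its nonnegative rank is thus at most $f(b)+4n$.

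Subtracting these matrices leaves an outer matrix. Hence
$$f(n)\le6m(f(b)+4n)+2m^3n\le6mf(b)+8m^3n.$$
Since $f(1)=0$, we get $f(m^e)\le\frac85(6^e-1)m^{e+3}$. □

The next claim is a heavy path decomposition (cf. Sleator and Tarjan 1983).

**Claim 3** *The positions of a real sequence with at most $m$ terms can be partitioned into at most $1+\log m$ ascending classes and at most $1+\log m$ descending classes, and each class into runs, so that:*

*(a) values are nondecreasing along each run of an ascending class and nonincreasing along each run of a descending class;*

*(b) of two runs in one class, one lies entirely before the other, and some position between them has a value at least as large as all values in both.*

*Proof* Process an interval as follows. Remove a position of maximum value, set aside the shorter of the two remaining sides, and continue with the other side until it is empty. The positions removed when the left side was set aside form a descending run. The other removed positions form an ascending run.

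Start with the whole sequence, and process the intervals set aside in the next generation. Lengths at least halve, so there are at most $1+\log m$ generations. Each generation supplies one class of each kind.

The positions bordering an interval were removed in earlier generations, and their values are at least every value in the interval. For two intervals of one generation, the larger of the two borders that face each other gives (b). □

The *width* of block $B_I$ is $w_I=\max_{B_I}A-\min_{B_I}A$.

**Claim 4** *Let $\Gamma\ge1$ and $H=2\Gamma^2$. The blocks of positive width can be coloured with $\chi=18(1+\log m)^2$ colours, and their indices given weights $\omega_l>0$, so that*
$$\omega_l\omega_i\ge\min\{|A_l-A_i|,\,w_I/H\}\quad\text{for }l,i\in B_I,\tag{10}$$
$$\Gamma\omega_l\omega_i\le|A_l-A_i|\quad\text{for }l,i\text{ in distinct blocks of one colour.}\tag{11}$$

*Proof* Apply Claim 3 to the positive widths. Give each class its own palette of $9(1+\log m)$ colours. We treat each run separately, ensuring (10) and (11) within it, and also
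$$\Gamma\omega_l^2\le\text{the largest width in the run}.\tag{12}$$
Then (11) holds between different runs as well. Indeed, $|A_l-A_i|$ is at least the width of any block between them, and Claim 3(b) applies.

By symmetry, consider an ascending run, and renumber its widths as $w_1\le\dots\le w_u$. Put $q_1=1$ and $q_s=w_s/w_{s-1}$ for $s\ge2$. Call $s$ *long* if $q_s>4\Gamma^2$, and *short* otherwise. Apply Claim 3 to the values $q_s$ at the long positions, obtaining *subclasses* and *subruns*. Colour as follows, with separate colours for each item and each subclass.

1. Colour the short positions by the parity of $s$.
2. In a descending subclass, alternate two colours along each subrun.
3. In an ascending subclass, use one colour for the last member of each subrun and another for the second last member.
4. Colour the remaining members of each ascending subrun cyclically with three colours.

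This uses at most $2+7(1+\log m)$ colours.

*Items 1–3.* Put $\omega_l=\sqrt{w_s/H}$ on block $s$. Then (10) and (12) hold. Let $s<s'$ have the same colour. In item 1, $s'\ge s+2$ and $q_{s'}\le4\Gamma^2$. In items 2 and 3, Claim 3 gives a position $v$ with $s<v<s'$ and $q_v\ge q_{s'}$. In both cases $q_{s'}\le4\Gamma^2w_{s'-1}/w_s$, which is equivalent to
$$\Gamma\sqrt{w_sw_{s'}}/H\le w_{s'-1}.$$
Block $s'-1$ lies strictly between the two blocks, so (11) follows.

*Item 4.* For $l$ in block $s$, let $x_l$ be $A_l$ minus the minimum of $A$ on that block, and put
$$\omega_l=(x_l+w_{s-1})/\sqrt{w_{s-1}}.$$
Within the block, $\omega_l\omega_i\ge x_l+x_i$, which gives (10). Also $\omega_l^2\le4w_sq_s$. Let $v<v'$ be the next two members of the subrun of $s$. Since $q_v\ge q_s$ and $q_{v'}>4\Gamma^2$,
$$\Gamma^2\omega_l^2\le w_sq_vq_{v'}\le w_{v'} .$$
This gives (12). Every later position $s'$ of the same colour has $s'>v'$. For $i$ in block $s'$ we therefore get
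$$\Gamma\omega_l\omega_i\le\sqrt{w_{s'-1}}\,\omega_i=x_i+w_{s'-1}\le A_i-A_l.\qquad\square$$

The following claim packs up to $g$ unrelated matrices at a leading cost close to the bound $gS$ for one of them.

**Claim 5** *Let $g\ge2$, $r\le g$, $S$ and $\rho$ be positive integers. Let $X_0,\dots,X_{r-1}$ have entries in $[0,1]$, and let each be a sum of $g$ nonnegative matrices of rank at most $\rho$ and nonnegative rank at most $S$. There is an absolute constant $C$ such that, for $\Gamma\ge(gS\rho)^C$, the matrix with diagonal blocks $X_a$ and all other entries $\Gamma$ has nonnegative rank at most*
$$g2^{O(\sqrt{\log g})}S+2g^2\rho .$$

*Proof* **Step 1: normalization.** Write $X_a=\sum_{c=1}^gU_{ac}V_{ac}$, with nonnegative factors of inner dimension $S$ and $\operatorname{rank}(U_{ac}V_{ac})\le\rho$. After rescaling each rank-one term, all entries of the factors lie in $[0,1]$.

Among the rows of $U_{ac}V_{ac}$, choose a row basis of maximum volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Thus $U_{ac}V_{ac}=F_{ac}R_{ac}V_{ac}$, where $R_{ac}$ consists of at most $\rho$ rows of $U_{ac}$ and $F_{ac}$ has entries in $[-1,1]$.

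Put $Y_{ac}=U_{ac}-F_{ac}R_{ac}$, so that $Y_{ac}V_{ac}=0$. Let $E_{ac}$ be the orthogonal projector of $\mathbb R^S$ onto the orthogonal complement of the column space of $V_{ac}$.

Concatenate over $c$, horizontally to form $U_a$ and $Y_a$, vertically to form $V_a$, and block diagonally to form $E_a$. Then $Y_aE_a=Y_a$ and $E_aV_a=0$. Consequently,
$$U_aV_{a'}=\sum_cF_{ac}(R_{ac}V_{a'c})+Y_a(E_a-E_{a'})V_{a'}.\tag{13}$$
The block matrix $\mathcal X=(U_aV_{a'})_{a,a'}$ has nonnegative rank at most $gS$ and has the required diagonal blocks. It remains to correct the other blocks.

**Step 2: storing the projectors.** Take $\alpha_1,\dots,\alpha_g$ from Behrend's theorem, and put $\nu=g+2\max_c\alpha_c$. Let $\Lambda$ be a $\nu\times\nu$ array of $S\times S$ blocks, indexed from 0. It has $E_{ac}$ in position $(a+\alpha_c,\,a+2\alpha_c)$ and zeros elsewhere. Distinct pairs $(a,c)$ occupy distinct positions.

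If position $(a+\alpha_c,\,a+2\alpha_{c'})$ holds $E_{a''c''}$, then $\alpha_c+\alpha_{c''}=2\alpha_{c'}$. So $c=c'=c''$ and $a''=a$. It follows that
$$E_a=L\,\Sigma^{-a}\Lambda\,\Sigma^a L' .$$
Here $\Sigma$ is the cyclic shift by one block position, $L'$ places block $c$ in position $2\alpha_c$, and $L$ reads block $c$ from position $\alpha_c$. Hence
$$E_a-E_{a'}=L\Sigma^{-a}\Lambda(\Sigma^a-\Sigma^{a'})L'+L(\Sigma^{-a}-\Sigma^{-a'})\Lambda\Sigma^{a'}L'.\tag{14}$$

**Step 3: telescoping.** Let $a_s$, for $0\le s<\lceil\log g\rceil$, be the binary digits of $a$. Put $a_{>s}=\sum_{t>s}2^ta_t$ and $a_{<s}=\sum_{t<s}2^ta_t$. Changing one digit at a time gives
$$\Sigma^a-\Sigma^{a'}=\sum_s(a_s-a'_s)\,\Sigma^{a_{>s}}(\Sigma^{2^s}-\mathrm{Id})\,\Sigma^{a'_{<s}},$$
and the same identity holds with $\Sigma^{-1}$ in place of $\Sigma$.

By (14), $Y_a(E_a-E_{a'})V_{a'}$ is then a sum of $2\lceil\log g\rceil$ expressions $(a_s-a_s')\Phi_a\Psi_{a'}$. In each, the inner dimension is $\nu S$, the factor $\Phi_a$ does not depend on $a'$, and $\Psi_{a'}$ does not depend on $a$. Split each expression in two by
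$$a_s-a_s'=a_s(1-a'_s)-(1-a_s)a_s' .$$
For each fixed $a$, the first sum in (13), taken over all $a'\ne a$, consists of at most $g\rho$ rank-one terms.

The off-diagonal part of $\mathcal X$ is therefore a sum of at most
$$p=g^2\rho+4\lceil\log g\rceil\nu S$$
real rank-one matrices $\varphi\psi^{\mathsf T}$. Each is supported on a *rectangle*: the blocks $(a,a')\in\mathcal A\times\mathcal A'$, for some disjoint sets $\mathcal A$ and $\mathcal A'$.

In operator norm, $\|\Lambda\|\le\nu$ and $\|\Sigma\|=\|L\|=\|L'\|=1$. The rows of $Y_a$ and the columns of $V_a$ have Euclidean norm at most $(1+\rho)\sqrt{gS}$, and the entries of $R_{ac}V_{a'c}$ are at most $S$. So all entries of all $\varphi$ and $\psi$ are bounded in absolute value by some $\gamma=(gS\rho)^{O(1)}$.

**Step 4: absorption.** On the rectangle of a term we have, entrywise,
$$\gamma^2-\varphi\psi^{\mathsf T}=\tfrac12(\gamma+\varphi)(\gamma-\psi)^{\mathsf T}+\tfrac12(\gamma-\varphi)(\gamma+\psi)^{\mathsf T},$$
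which has nonnegative rank at most 2. Add all these matrices, extended by zeros, to $\mathcal X$. The diagonal blocks are unchanged, and each other block becomes a constant that is at most $p\gamma^2$.

Choose $C$ so that $p\gamma^2\le(gS\rho)^C$. One more nonnegative rank-one term per block row raises all these constants to $\Gamma$. The total number of terms is at most $gS+2p+r$. □

*Proof of Proposition 3* Fix an integer $h\ge1$ and put $g=2m\chi$. For $0\le e\le h$, let $S_e$ be the least positive integer with the following property:

> For every nondecreasing $A$ with $m^e$ terms, $M_A$ is a sum of $g$ nonnegative matrices, each of rank at most $4gm^e$ and nonnegative rank at most $S_e$.

Taking $M_A$ itself and $g-1$ zero matrices shows that $S_e\le m^{2e}$. So $S_0=1$, and a single $\Gamma=m^{O(h)}$ is large enough for every use of Claim 5 below. Put $H=2\Gamma^2$.

Let $1\le e\le h$, let $A$ have $n=m^e=mb$ terms, and apply Claim 4. On each block $B_I$ of positive width, write $A=A^\circ+A'$. The increments of $A^\circ$ are those of $A$, rounded down to multiples of $w_I/(bH)$. Both sequences are nondecreasing.

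The integer multipliers are at most $bH$. Expanding them in binary and applying Claim 2 gives
$$\operatorname{rk}_+M_{A^\circ}\le(1+\log(bH))\cdot2\cdot6^hm^3b\le2^{O(h+\log m)}n.\tag{15}$$
By (10), the remainder satisfies
$$|A'_l-A'_i|\le\min\{|A_l-A_i|,\,w_I/H\}\le\omega_l\omega_i .$$

Group the cells $B_J\times B_I$ with $w_I>0$ according to $J+I$ and the colour of $B_I$. This gives at most $(2m-1)\chi\le g-1$ chains, each with at most $m$ cells. Cells with $w_I=0$ have a zero diagonal submatrix.

For each cell of a chain, take $M_{A'}$ and divide row $(k,l)$ by $\omega_l$ and column $(j,i)$ by $\omega_i$. The resulting matrices satisfy the hypothesis of Claim 5 with $S=S_{e-1}$ and $\rho=4gb$. Apply that claim and undo the scaling.

We obtain a matrix on the chain with diagonal blocks $M_{A'}$ and other entries $\Gamma\omega_l\omega_i$. Its nonnegative rank is at most
$$g2^{O(\sqrt{\log g})}S_{e-1}+8g^3b .$$
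Each of its block rows has rank at most $3b+1$, so its rank is at most $4n$.

Subtract all these chain matrices from $M_A$, and call the result $R$. By (11), $R$ is the sum of an outer matrix and at most $m^2$ diagonal blocks $M_{A^\circ}$. Claim 1 and (15) give $\operatorname{rk}_+R\le2^{O(h+\log m)}n$. Moreover,
$$\operatorname{rank}R\le3n+4n(g-1)\le4gn.$$

The chain matrices and $R$, padded with zero matrices, are thus $g$ summands of the permitted rank. Since $g=O(m\log^2m)$, we conclude that
$$\frac{S_e}{m^e}\le2^{O(\sqrt{\log m})}\,\frac{S_{e-1}}{m^{e-1}}+2^{O(h+\log m)} .$$
Iterating, every nondecreasing $A$ with $m^h$ terms satisfies
$$\operatorname{rk}_+M_A\le gS_h\le m^h\,2^{O(h\sqrt{\log m}+\log m)} .$$

For arbitrary $n\ge2$, take $\log m=\lceil(\log n)^{2/3}\rceil$ and $h=\lceil(\log n)^{1/3}\rceil$. Then $n\le m^h\le n2^{O((\log n)^{2/3})}$. Extend $A$ to $m^h$ terms by repeating its last term. The original matrix is a submatrix of the new one, and the bound follows. □
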